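# A likelihood mixture and conditional information in Gaussian regression

Claude

*Autonomous unpublished manuscript*

## Abstract

For a signal with any density on the sphere $\mathbb S^{d-1}$, and a finite message $W$ computed from $k<d$ exact Gaussian measurements, we prove that $W$ carries at most $H(W)/(k+1)+8k$ nats about the signal once $4k$ further independent measurements are known. This contains the block bound of OpenAI's paper on posterior replicas and removes its dependence on the size of the density. The proof is short: one concave maximization splits the prior into well-spread components, which are then handled by Gaussian integrals. It follows that, for $d\ge16$, a one-pass learner with $M$ bits and a deterministic horizon needs $\Omega\big(d\log(1/\epsilon)/(1+M/d^2)\big)$ noiseless Gaussian measurements to estimate a uniform unit vector within angle $\epsilon\le1/10$ with probability $2/3$.

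## 1 Introduction

A unit vector $s\in\mathbb R^d$ is to be estimated from pairs $(X_j,\langle X_j,s\rangle)$ with independent standard Gaussian rows $X_j$. Linear algebra recovers $s$ from $d$ pairs. A learner that carries only finitely many bits from one pair to the next cannot store these equations, and we ask how many it must read to reach a given accuracy. Counting bits per observation gives no answer, because the labels are exact real numbers.

OpenAI [8] answered the question for subquadratic memory. Its main theorem bounds the information in a message formed from one block of observations, conditional on an independent projection of the signal. We give a shorter proof of that theorem and of its streaming consequence, both in stronger form. No result of [8] or of its companion papers is assumed.

### Earlier memory–sample bounds

Steinhardt and Duchi [15] proved memory-dependent rates for noisy sparse regression. Raz [13] showed that parity learning needs quadratic memory or exponentially many samples. For Gaussian regression with exponentially small noise and $d^2/4$ bits, Sharan, Sidford, and Valiant [14] proved that $\Omega(d\log r)$ samples are needed for error $d^{-r}$, when $r\le O(d/\log d)$.

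The bound $\Omega(d\log(1/\epsilon))$ for exact labels comes from six OpenAI papers [6–11]. The argument of [7] propagates a bound on local success mass backward through the stream and allows $O(d^2)$ bits. The others use localization to cells [6], posterior replicas [8], projection moments and cap domination [9], replacement of the observed rows [10], and random subspheres [11].

### The information in one block

A *block experiment with $k$ rows* consists of a random signal $S\in\mathbb R^d$, an independent standard Gaussian $k\times d$ matrix $A$, and a finite-valued message $W$. The message is drawn from a measurable kernel of $(A,AS)$ using fresh randomness. The *side matrix* $B$ is a standard Gaussian $4k\times d$ matrix independent of $(S,A,W)$. We write $\sigma_d$ for uniform probability on $\mathbb S^{d-1}$ and use natural logarithms.

**Theorem 1.1 (Block bound).** *In a block experiment with $k\ge1$ rows, suppose that $S$ is bounded and that $(A,AS)$ has a Lebesgue density. Then*

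$$
I(S;W\mid B,BS)\le\frac{H(W)}{k+1}+8k. \tag{1}
$$

*The hypotheses hold whenever $k<d$ and $S$ has a density with respect to $\sigma_d$.*

Theorem 1.1 of [8] takes $d$ large, $k=2\lfloor d/16\rfloor$, and a spherical density at most $L$. It bounds the same quantity by $H(W)/(k+1)+Cd+C\log(2+\log L)$. Since $8k\le d$ in that case, (1) gives the result with $C=1$ and without the last term.

The proof first adds a little noise to the labels. It then writes the prior as a mixture, indexed by a variable $Z$ consisting of a center and a scale. Each component is spread out, at its own scale, like a measure of dimension at least $7k/2$. The $4k$ side rows exceed this dimension, so they nearly locate the component. The $k$ observed rows are well below it, so a short message says little about the signal within the component. Precisely,

$$
I(S;Z\mid B,BS)\le3k,\qquad I(S;W\mid Z)\le\frac{H(W)}{k+1}+5k.
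$$

Adding these estimates and letting the noise vanish gives (1).

### The consequence for streams

The learner reads the pairs once, keeps one of $2^M$ states between them, and halts by a fixed time $T$. Its computation and randomization are unrestricted. Definition 2.1 gives the model, which is that of [8].

**Theorem 1.2 (Sample bound).** *Let $d\ge16$ and $0<\epsilon\le1/10$. Suppose that a learner with memory $M$ and horizon $T$ satisfies $\mathbb P\{\arccos\langle\widehat S,S\rangle\le\epsilon\}\ge2/3$ when $S\sim\sigma_d$. Then*

$$
T\ge\frac{d\log(1/\epsilon)}{15\,(9+512M/d^2)}.
$$

For $M=o(d^2)$ this gives $T\ge d\log(1/\epsilon)/150$ in all large dimensions, which is Theorem 1.2 of [8]. The theorem also covers the range $M=O(d^2)$ of [7].

### Sources of the argument and comparison

The side projection, the posterior replicas, the recursion on the current state, and the endpoint in Section 2 are taken from [8]. The closest precedent for our overall strategy is [6]. That paper reveals cells that restore geometric spread, uses $L^2$ weights to bound the information in a message, and in one of its routes predicts the cells from a side projection. The density-restoring partitions of Göös, Pitassi, and Watson [3] are a discrete relative.

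Successive orthogonalization of signal copies goes back to [14, Section 7]. Its Gaussian-smoothed multirow form appears in [7], as does the device of counting stopping times within a single block. The averaging in Lemma 4.1 adapts Kaufman's projection argument [4].

The new step is to choose the decomposition by maximum likelihood over Gaussian kernels of all centers and scales. The optimality condition itself is classical. It is Lindsay's gradient inequality for mixtures [5], and the Kuhn–Tucker condition of rate–distortion theory [1, 2]. Here it supplies all the geometry in the block bound: we average it over centers to control distances to subspaces, and over scales to control the side projection. The proof uses no nets, dyadic decompositions, operator-norm estimates, or measures on exact-label tuples. Table 1 lists what is replaced.

| Task | In [8] | Here |
|---|---|---|
| Exact labels | Equal-label measure, density versions, logarithmic integrability (Theorem 3.3, Lemma 3.6) | Continuity of translation in $L^1$ |
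| Concentrated priors | Projected determinant test, dyadic comparison (Lemmas 4.1, 4.2) | The gradient inequality, averaged in two ways |
| Rare states, long and short horizons | Lemmas 2.8–2.10 | No separate estimates |

*Table 1: The main route of [8] and the present proof.*

Section 2 defines the learner and shows how much information accuracy requires. Section 3 constructs the mixture, and Section 4 proves Theorem 1.1. These two sections do not depend on Section 2. Section 5 proves Theorem 1.2.

We use the chain rule, data processing, Fano's inequality, and the maximum-entropy property of Gaussians, together with two standard bounds on relative entropy $D$ (see [12]). For every event $\mathcal E$ and every probability kernel $Q_{Z\mid U}$,

$$
D(P\|Q)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2, \tag{2}
$$

$$
I(S;Z\mid U)\le\mathbb E\,D\big(P_{Z\mid S,U}\,\big\|\,Q_{Z\mid U}\big). \tag{3}
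$$

## 2 Finite-state learners and the information needed for accuracy

### 2.1 The learner

**Definition 2.1 (Learner with memory $M$ and horizon $T$).** At each time the learner occupies one of at most $2^M$ states. At time $j$ it sees $(X_j,\langle X_j,S\rangle)$, where the rows are independent standard Gaussians, independent of $S$. From this pair, its state, and fresh randomness, it chooses a new state and decides whether to halt. It halts at some time $\tau\in\{0,\dots,T\}$ and draws a unit vector $\widehat S$ from a law determined by $\tau$ and its final state.

The rules may depend on $d$, $\epsilon$, the time, and a shared random seed. The pair formed by the seed and the initial state is independent of the signal and the rows. The whole experiment is jointly measurable, and for each seed the transition and halting probabilities are Lebesgue measurable functions of the observed pair.

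### 2.2 The residual sphere

The next lemma is the endpoint argument of [8, Section 2.2], except that the estimate may also use the side data. This will dispose of an incomplete last block.

**Lemma 2.2 (Accuracy requires information).** *Let $d\ge16$ and $0<\epsilon\le1/10$. Let $S\sim\sigma_d$, let $B$ be an independent standard Gaussian matrix with $\ell\le d/4$ rows, and put $U=(B,BS)$. Let $V$ be finite-valued. Suppose that a unit vector $\widehat S$, generated from $(V,U)$ and fresh randomness, lies within angle $\epsilon$ of $S$ with probability at least $2/3$. Then*

$$
I(S;V\mid U)\ge\tfrac1{15}\,d\log(1/\epsilon).
$$

*Proof.* By rotational invariance, given $U$ the signal is uniform on a sphere of dimension $m=d-\ell-1$ and radius $R=|P_{\ker B}S|$. Since $\mathbb E(1-R^2)=\ell/d\le1/4$, Markov's inequality gives $\mathbb P\{R<1/2\}\le1/3$. Thus the event

$$
\mathcal E=\{R\ge1/2,\ |S-\widehat S|\le\epsilon\}
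$$

has probability at least $1/3$ under the law $P$ of $(U,S,\widehat S)$.

Let $Q=P_UP_{S\mid U}P_{\widehat S\mid U}$. Fix $U$ with $R\ge1/2$, and fix $\widehat S$. The signals allowed by $\mathcal E$ form a set of diameter at most $2\epsilon$. They therefore lie in a cap of the residual sphere whose angular radius $\theta\le\pi/2$ satisfies $\sin\theta\le4\epsilon$. With $x=\sin\theta$, the area of this cap is proportional to

$$
\int_0^x\frac{u^{m-1}\,du}{\sqrt{1-u^2}}\le x^m\int_0^1\frac{v^{m-1}\,dv}{\sqrt{1-v^2}},
$$

and the last integral corresponds to a hemisphere. Hence $Q(\mathcal E)\le(4\epsilon)^m$. Data processing and (2) give

$$
I(S;V\mid U)\ge I(S;\widehat S\mid U)=D(P\|Q)\ge\frac m3\log\frac1{4\epsilon}-\log2.
$$

To conclude, use $m\ge11d/16$, $\log\frac1{4\epsilon}\ge0.39\log\frac1\epsilon$, and $\log2\le0.02\,d\log\frac1\epsilon$. ∎

## 3 A likelihood mixture with spread components

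Fix an integer $k\ge1$, a noise level $\delta>0$, and a compactly supported probability $p$ on $\mathbb R^d$. Put

$$
a=\frac{7k}2,\qquad |x|_\delta^2=|x|^2+\delta^2.
$$

For $z=(c,\beta)$ in $\mathcal Z=\mathbb R^d\times(0,\infty)$, define the kernel

$$
K_z(s)=\beta^a\exp\Big(-\tfrac12\beta^2|s-c|_\delta^2\Big).
$$

This is a Gaussian bump of width $1/\beta$, scaled as though the space had dimension $a$. Lemma 3.2 needs $a>3k$, and Lemma 4.1 needs $a<4k$.

### 3.1 The gradient inequality

**Lemma 3.1 (Mixture decomposition).** *There is a probability $q$ on $\mathcal Z$ such that, with $F=\int K_z\,q(dz)$, the measure $\nu=p/F$ is finite and*

$$
\int K_z\,d\nu\le1\qquad\text{for every }z\in\mathcal Z. \tag{4}
$$

*Equality holds for $q$-almost every $z$.*

*Proof.* Over measures $q$ of mass at most one on $\mathcal Z$, we maximize

$$
\Phi(q)=\int\log F_q\,dp,\qquad F_q=\int K_z\,q(dz).
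$$

Because $\delta>0$, the kernels are uniformly bounded, and for each $s$ the continuous function $z\mapsto K_z(s)$ tends to zero as $z$ leaves compact subsets of $\mathcal Z$. A maximizing sequence has a vaguely convergent subsequence, along which the functions $F_q$ converge pointwise. By Fatou's lemma its limit $q$ is a maximizer.

Point masses have $\Phi>-\infty$, so $q\ne0$. The mass of $q$ is one, since otherwise normalizing would increase $\Phi$. The function $F=F_q$ is continuous and positive, hence bounded away from zero on the support of $p$. Thus $\nu$ is finite.

For any $z$, the right derivative of $\int\log\big((1-\eta)F+\eta K_z\big)\,dp$ at $\eta=0$ equals $\int K_z\,d\nu-1$. It cannot be positive, which proves (4). The $q$-average of the left side of (4) is $\int F\,d\nu=1$, so equality holds almost everywhere. ∎

Give $(S,Z)$ the joint law $K_z(s)\,\nu(ds)\,q(dz)$. Then $S\sim p$ and $Z\sim q$, and the conditional laws are

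$$
P_{S\mid Z=z}=\mu_z:=K_z\nu,\qquad P_{Z\mid S=s}(dz)=\frac{K_z(s)}{F(s)}\,q(dz). \tag{5}
$$

### 3.2 Distances within a component

**Lemma 3.2 (Size and spread).** *Suppose that equality holds in (4) at $z=(c,\beta)$. Then*

$$
\int|s-c|_\delta^2\,\mu_z(ds)=\frac a{\beta^2}, \tag{6}
$$

*and every linear subspace $E$ of dimension at most $k$ satisfies*

$$
\int|P_{E^\perp}(s-c)|_\delta^{-2k}\,\mu_z(ds)\le\frac{5\beta^{2k}}{2^kk!}. \tag{7}
$$

*Proof.* By (4), the function $\lambda\mapsto\int K_{c,\lambda\beta}\,d\nu$ is maximal at $\lambda=1$. Its derivative there is $a-\beta^2\int|s-c|_\delta^2\,d\mu_z$, which proves (6).

For (7), write $j=\dim E$, $u=P_E(s-c)$, and $\rho=|P_{E^\perp}(s-c)|_\delta$. Given $\lambda\ge1$, let $X$ be a centered Gaussian vector in $E$ with covariance $\beta^{-2}(1-\lambda^{-2})I_E$. Variances add under convolution, so

$$
\mathbb E\,e^{-\lambda^2\beta^2|u-X|^2/2}=\lambda^{-j}e^{-\beta^2|u|^2/2}.
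$$

Since $|s-c-X|_\delta^2=|u-X|^2+\rho^2$, it follows that

$$
\mathbb E\,K_{c+X,\lambda\beta}(s)
=\lambda^{a-j}e^{-\lambda^2\beta^2\rho^2/2}\,\beta^ae^{-\beta^2|u|^2/2}
\ge\lambda^{5k/2}e^{-\lambda^2\beta^2\rho^2/2}K_z(s).
$$

Integrating against $\nu$ and applying (4) on the left gives

$$
\int e^{-\lambda^2\beta^2\rho^2/2}\,d\mu_z\le\lambda^{-5k/2}\qquad(\lambda\ge1).
$$

For $\lambda<1$ the same integral is at most one. The gamma integral $2^kk!\,x^{-2k}=\int_0^\infty2k\lambda^{2k-1}e^{-\lambda^2x^2/2}\,d\lambda$, taken at $x=\beta\rho$, now yields

$$
2^kk!\int(\beta\rho)^{-2k}\,d\mu_z\le1+\int_1^\infty2k\,\lambda^{-k/2-1}\,d\lambda=5.\qquad∎
$$

## 4 Two information estimates and the block bound

We keep the notation of Section 3. The Gaussian matrices $A$ and $B$ have $k$ and $\ell=4k$ rows. They, the noise vectors below, and the pair $(S,Z)$ are mutually independent.

### 4.1 The side projection nearly locates the component

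**Lemma 4.1 (Cost of the component).** *We have $I(S;Z\mid B,BS)\le3k$.*

*Proof.* Let $N'$ be standard Gaussian in $\mathbb R^\ell$, and put $U=(B,BS,N')$. Conditioning on the independent vector $N'$ does not change the information. For $z=(c,\beta)$ define

$$
\widetilde K_z=\beta^a\exp\Big(-\frac{\beta^2}{2\ell}\,|B(S-c)+\delta N'|^2\Big),\qquad
\widetilde F=\int\widetilde K_z\,q(dz).
$$

These quantities can be computed from $U$. Applying (3) with $Q_{Z\mid U}=\widetilde K_z\,q(dz)/\widetilde F$, and using (5), we obtain

$$
I(S;Z\mid U)\le\mathbb E\log\frac{K_Z(S)}{\widetilde K_Z}+\mathbb E\log\frac{\widetilde F}{F(S)}. \tag{8}
$$

For fixed $s$ and $c$, the variable $|B(s-c)+\delta N'|^2/\ell$ has the law of $\xi^2|s-c|_\delta^2$, where $\xi>0$ and $\ell\xi^2\sim\chi^2_\ell$. The first logarithm in (8) is therefore integrable by (6), and it has mean zero because $\mathbb E\xi^2=1$.

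The same observation shows that, given $S=s$, the variable $\widetilde K_z$ has the law of $\xi^{-a}K_{c,\xi\beta}(s)$. In other words, projection only changes the scale of the kernel at random. Tonelli's theorem and (4) give

$$
\mathbb E\frac{\widetilde F}{F(S)}
=\int\mathbb E\Big[\xi^{-a}\int K_{c,\xi\beta}\,d\nu\Big]\,q(dz)
\le\mathbb E\,\xi^{-a}
=(2k)^{7k/4}\,\frac{\Gamma(k/4)}{\Gamma(2k)}.
$$

Stirling's bounds state that $1\le\Gamma(x)\big/\big(\sqrt{2\pi/x}\,(x/e)^x\big)\le e^{1/(12x)}$ for $x>0$. They show that the last expression is at most $8^{1/2-k/4}e^{7k/4+1/(3k)}\le e^{3k}$. By Jensen's inequality, the second term of (8) is at most $3k$. ∎

### 4.2 Replicas within one component

**Lemma 4.2 (Cost of the message).** *Let $Y=AS+\delta N$, with $N$ standard Gaussian in $\mathbb R^k$. Let $W$ be a finite message drawn from a kernel of $(A,Y)$ using fresh randomness. Then*

$$
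I(S;W\mid Z)\le\frac{H(W)}{k+1}+5k.
$$

*Proof.* Since $H(W\mid Z)\le H(W)$, it suffices to prove the bound in the conditional experiment $Z=z=(c,\beta)$, for each $z$ with equality in (4). We work in that experiment, where $S\sim\mu=\mu_z$. Replacing $S$ by $S-c$ and $Y$ by $Y-Ac$, we may assume that $c=0$.

Let $\varphi$ be the density of $\delta N$, and let $p_A(y)=\int\varphi(y-As)\,\mu(ds)$ be the density of $Y$ given $A$. By (6), $\mathbb E|Y|^2=ka/\beta^2$. The Gaussian maximum-entropy bound gives

$$
-\mathbb E\log p_A(Y)\le\frac k2\log\frac{2\pi ea}{\beta^2}. \tag{9}
$$

Given $(A,Y)$, draw $S_0,\dots,S_k$ independently from the posterior $\varphi(Y-As)\,\mu(ds)/p_A(Y)$, and independently of $W$. Every pair $(S_i,W)$ is then distributed as $(S,W)$. For message values with $\pi_w=\mathbb P\{W=w\}>0$, set

$$
g_w(s)=\frac{\mathbb P\{W=w\mid S=s\}}{\pi_w},\qquad
G(s_0,\dots,s_k)=\Big(\sum_w\pi_w\prod_{i=0}^kg_w(s_i)\Big)^{1/2}.
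$$

Each $g_w$ has $\mu$-integral one, so $\int G^2\,d\mu^{\otimes(k+1)}=1$. Inside expectations we evaluate $G$ at the replicas. Keeping only the term $w=W$ gives

$$
\mathbb E\log G^2\ge(k+1)I(S;W)-H(W). \tag{10}
$$

Both $G$ and $p_A$ are bounded above, so (9) and (10) also show that their logarithms are integrable.

Given $A$, the tuple $(Y,S_0,\dots,S_k)$ has law $p_A(y)^{-k}\,dy\prod_{i=0}^k\varphi(y-As_i)\,\mu(ds_i)$. Therefore

$$
\mathbb E\big[G\,p_A(Y)^k\big]=\int G\Lambda\,d\mu^{\otimes(k+1)},\qquad
\Lambda(s_0,\dots,s_k)=\int\mathbb E_A\prod_{i=0}^k\varphi(y-As_i)\,dy. \tag{11}
$$

To bound $\Lambda$, fix $s_0,\dots,s_k$. Its integrand is the joint Gaussian density, at $(y,\dots,y)$, of the vectors $Y_i=As_i+\delta N_i$, where the $N_i$ are independent copies of $N$. Let $s_i^\perp$ be the component of $s_i$ orthogonal to $s_0,\dots,s_{i-1}$. The summand $As_i^\perp+\delta N_i$ of $Y_i$ has law $\mathcal N(0,|s_i^\perp|_\delta^2I_k)$. It is independent of the rest of $Y_i$ and of $Y_0,\dots,Y_{i-1}$, taken jointly. So the conditional density of $Y_i$ given its predecessors is everywhere at most $(2\pi|s_i^\perp|_\delta^2)^{-k/2}$. Use this for $i\ge1$ and integrate the density of $Y_0$ over $y$:

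$$
\Lambda\le\prod_{i=1}^k\big(2\pi|s_i^\perp|_\delta^2\big)^{-k/2}.
$$

Each predecessor span has dimension at most $k$. Applying (7) to $s_k,s_{k-1},\dots,s_1$ in turn gives

$$
\int\Lambda^2\,d\mu^{\otimes(k+1)}\le\kappa^k,\qquad\kappa=\frac{5\beta^{2k}}{(4\pi)^kk!}.
$$

Jensen's inequality and Cauchy–Schwarz, applied to (11), now yield

$$
\mathbb E\log G^2+2k\,\mathbb E\log p_A(Y)
\le2\log\int G\Lambda\,d\mu^{\otimes(k+1)}\le k\log\kappa.
$$

Insert (9) and (10). The scale $\beta$ cancels, and $k!\ge(k/e)^k$ gives

$$
(k+1)I(S;W)-H(W)\le k\log\frac{5(ea/2)^k}{k!}\le k\log5+k^2\log\frac{7e^2}4\le5k^2.
$$

Dividing by $k+1$ proves the lemma. ∎

### 4.3 Exact labels

*Proof of Theorem 1.1.* Let $\psi_w(A,y)$ be the probabilities of the message kernel. For $\delta>0$, draw $W_\delta$ from $\psi(A,AS+\delta N)$. Construct $Z$ as in Section 3 for this $\delta$ and the law of $S$, and put $U=(B,BS)$. Because $B$ is independent of $(S,Z,W_\delta)$,

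$$
I(S;W_\delta\mid Z,U)=H(W_\delta\mid Z,U)-H(W_\delta\mid S,Z)\le I(S;W_\delta\mid Z).
$$

The chain rule and Lemmas 4.1 and 4.2 give

$$
I(S;W_\delta\mid U)\le I(S;Z\mid U)+I(S;W_\delta\mid Z)\le\frac{H(W_\delta)}{k+1}+8k. \tag{12}
$$

Let $f$ be the Lebesgue density of $(A,AS)$. For each $w$,

$$
\int|\psi_w(A,y+h)-\psi_w(A,y)|\,f(A,y)\,dA\,dy\longrightarrow0\qquad(h\to0).
$$

For bounded, compactly supported $f$, this is continuity of translation in $L^1_{\rm loc}$. The general case follows by approximating $f$ in $L^1$, since $0\le\psi_w\le1$.

Take $h=\delta N$ and use dominated convergence. A maximal coupling of the two messages given $(S,A,N)$ then has $\mathbb P\{W_\delta\ne W\}\to0$ as $\delta\to0$. The alphabet is finite, so $H(W_\delta)\to H(W)$, and $H(W\mid W_\delta)\to0$ by Fano's inequality. Since

$$
I(S;W\mid U)\le I(S;W_\delta\mid U)+H(W\mid W_\delta),
$$

inequality (12) gives (1) in the limit.

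Finally, let $k<d$. The first $k$ coordinates of a uniform unit vector have a density, proportional to $(1-|y|^2)^{(d-k-2)/2}$ on the unit ball. By rotational invariance, every full-rank $A$ maps $\sigma_d$ to an absolutely continuous measure, and hence does the same to every $p\ll\sigma_d$. Fubini's theorem gives the last assertion of the theorem. ∎

## 5 Iteration and the streaming bound

The block bound does not depend on the prior, so it applies unchanged after conditioning on a state. We take the side matrix from the stream itself.

*Proof of Theorem 1.2.* Fix a seed for which the conditional success probability is at least $2/3$. The initial state remains independent of the signal and the rows. Replace the finitely many transition and halting rules by Borel versions. Each observed pair has a Lebesgue density, so this does not change the law of the run.

Put $k=\lfloor d/16\rfloor$ and $n=\lfloor T/k\rfloor$, and continue the stream indefinitely, whether or not the learner has halted. For $0\le i\le n$, let $V_i$ be the state at time $ik$ if $\tau>ik$. Otherwise let $V_i$ be the pair consisting of $\tau$ and the final state. Let $B$ consist of rows $nk+1,\dots,nk+4k$, and put $U=(B,BS)$.

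Since $T<nk+k$, the output is generated from $(V_n,U)$ and fresh randomness. As $4k\le d/4$, Lemma 2.2 gives

$$
I(S;V_n\mid U)\ge\tfrac1{15}\,d\log(1/\epsilon). \tag{13}
$$

For $i<n$, condition on a value of $V_i$ with positive probability. The signal still has a density with respect to $\sigma_d$. The next $k$ rows form an independent Gaussian matrix $A$, and $V_{i+1}$ is drawn from a kernel of $(A,AS)$. The later rows $B$ are independent of all of these. The message $V_{i+1}$ has at most $(k+1)2^M$ possible values, because a running learner either continues or halts at one of $k$ times. Theorem 1.1, averaged over $V_i$, yields

$$
I(S;V_{i+1}\mid U)-I(S;V_i\mid U)
\le I(S;V_{i+1}\mid V_i,U)
\le\frac{M\log2+\log(k+1)}{k+1}+8k
\le\frac M{k+1}+9k.
$$

The record $V_0$ is independent of $(S,U)$. Summing over $i$, and using $nk\le T$, $k\ge d/32$, and $k+1\ge d/16$, we get

$$
I(S;V_n\mid U)\le nk\Big(9+\frac M{k(k+1)}\Big)\le T\Big(9+\frac{512M}{d^2}\Big).
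$$

Together with (13), this proves the theorem. ∎
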